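# Instance-Tight Bounds on the Speed of Convergence of Value Iteration on Stochastic Shortest-Path Problems

Claude

*Autonomous unpublished manuscript*

We bound the convergence time of value iteration on stochastic shortest-path problems with arbitrary initial vectors and costs of either sign. The bound is linear in a condition number, and a lower bound matches it on every instance up to a logarithmic factor. For positive costs and admissible initial vectors, the condition number is at most the ratio $\|J^*\|/\underline g$ that governs earlier bounds, and it can be exponentially smaller. In that setting, value iteration converges in polynomial time if and only if the condition number is polynomially bounded. For initial vectors within a given distance of $J^*$, we determine the worst convergence time within a factor of three on every instance, and the exact worst-case error for every integer value of $\|J^*\|/\underline g$. The main proof compares the iterates with the solution of an obstacle problem.

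*Key words:* stochastic shortest-path problems; value iteration; error bounds; condition numbers

*MSC subject classification:* Primary: 90C40, 68Q25; secondary: 90C39, 47H09

## 1. Introduction.

A stochastic shortest-path problem (SSP) is a Markov decision process in which a target state must be reached at minimum expected total cost; see Bertsekas and Tsitsiklis [2] and Puterman [9]. Value iteration converges to the optimal cost vector $J^*$ of such a problem, but there is no discount factor to set its speed. When all stationary policies are proper, a weighted-norm contraction takes the place of the discount (Tseng [10]). In general no such contraction exists.

Bonet [3] considered costs bounded below by $\underline g>0$ and *admissible* initial vectors, $0\le J\le J^*$. On a state space $S$, he showed that the error falls to $\epsilon$ within
$$O\big(\|J^*\|^2|S|^2/\underline g^2+(\log\|J^*\|+|\log\epsilon|)\,\|J^*\||S|/\underline g\big)$$
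iterations. A polynomial bound on $\|J^*\|/\underline g$ is therefore sufficient for polynomial-time convergence. He left arbitrary initial vectors as an open problem.

The best general bound known to us for admissible vectors is $\lceil(\|J^*\|/\underline g)\ln(\|J^*\|/\epsilon)\rceil$. It follows from an argument that Lincoln and Rantzer [7] gave for deterministic systems, which traps the iterates between nonnegative multiples of $J^*$. Chen et al. [4, Lemma 1] prove a bound of the same order for SSPs started at zero. This order is optimal in the worst case. However, one cheap control can make the bound arbitrarily large without slowing the algorithm, and the bound says nothing when some cost is zero or negative.

We replace $\|J^*\|/\underline g$ by a quantity that also bounds the convergence time from below. Let $\bar\kappa$ be the best constant in the inequality $\|V-J^*\|\le\bar\kappa\|TV-V\|$, where $T$ is the dynamic programming operator and $V$ ranges over an invariant box of radius $R$ containing the initial vector. Our results are the following.

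- For any initial vector and costs of either sign, $e\bar\kappa\lceil\ln(R/\epsilon)\rceil$ iterations suffice, and the constant $e$ is optimal. A multiscale form of the bound is tight for every model and every invariant box, up to a factor $O(\min\{\log(R/\epsilon),|S|\log|S|\})$, in the sense of Theorem 4.2.
- With positive costs, convergence from admissible vectors takes polynomial time exactly when $\bar\kappa$ is polynomially bounded. Here $\bar\kappa\le\|J^*\|/\underline g$, and $\bar\kappa$ can stay bounded while this ratio tends to infinity.
- For arbitrary initial vectors we find the exact worst-case error in Bonet's parameters, which answers his question. We also characterize the worst convergence time over a ball around $J^*$, within a factor of three on every instance.

Several earlier works are close in method. Hansen [5] and Hansen and Abdoulahi [6] bound the error in SSPs by the Bellman residual in order to obtain stopping rules. The link between such error bounds and linear convergence is well known for averaged operators; see van Treek et al. [11]. For average-reward problems, Zurek and Chen [12] obtain a bound quadratic in an analogous condition number for relaxed value iteration, and a linear one for a restarted Halpern iteration. Our linear bound is for unmodified value iteration. Lins [8] shows that convergent orbits of piecewise affine nonexpansive maps converge geometrically, without an explicit rate. Comparison with vectors that the operator moves by a fixed amount per step is a standard device, used for instance by Allamigeon et al. [1] for mean-payoff games.

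Sections 2 and 3 give the notation and assumptions. Section 4 states and proves the main results. Section 5 relates them to the termination times of near-optimal policies, and §6 concludes.

## 2. Definitions, known facts, and notation.

A model consists of:

S1. a finite state space $S$;

S2. a finite nonempty control set $U(s)$ at each state;

S3. transition probabilities $p(s,u,s')$;

S4. real costs $g(s,u)$;

S5. an absorbing, cost-free target state $t$.

Let $d=|S|-1\ge1$. The model has *positive costs* if $\underline g\doteq\min\{g(s,u):s\ne t,\ u\in U(s)\}$ is positive.

Vectors are indexed by the $d$ nontarget states and are extended by zero at $t$. Inequalities, minima, and absolute values are taken componentwise, and $\|\cdot\|$ is the sup norm. A scalar used as a vector is constant on the nontarget states. Write $P_uJ(s)=\sum_{s'\neq t}p(s,u,s')J(s')$ and
$$(TJ)(s)\doteq\min_{u\in U(s)}\{g(s,u)+P_uJ(s)\}.$$
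The operator $T$ has two elementary properties, which together make it nonexpansive:

(P1) $TJ\le TJ'$ whenever $J\le J'$;

(P2) $T(J+c)\le TJ+c$ for every scalar $c\ge0$.

Policies may be randomized and history dependent. We write $X_k$ and $U_k$ for the state and control at time $k$, and $\tau$ for the first time at $t$. The cost $J_\pi(s)$ of policy $\pi$ from $s$ is the lower limit of its expected $n$-step costs, and $J^*=\inf_\pi J_\pi$. A stationary policy is *proper* if $\tau<\infty$ almost surely from every state, in which case $\tau$ has finite mean.

Under the assumptions of §3, the following facts hold (Bertsekas and Tsitsiklis [2]). The vector $J^*$ is the unique fixed point of $T$, and $T^nJ\to J^*$ for every $J$. There is also a proper optimal policy $\mu^*$ that attains the minimum in $TJ^*$.

We call $\|J-J^*\|$ the *error* of $J$ and $\|TJ-J\|$ its *Bellman residual*. The error never increases along value iteration. The *convergence time* is
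$$N(J,\epsilon)\doteq\min\{n\ge0:\|T^nJ-J^*\|\le\epsilon\}.$$

An *invariant box* is a set $\mathcal B=[\underline J,\overline J]=\{V:\underline J\le V\le\overline J\}$ with $\underline J\le T\underline J$ and $T\overline J\le\overline J$. It is mapped into itself by $T$ and contains $J^*$. Its *radius* is $R=\max_{V\in\mathcal B}\|V-J^*\|$. By (P1),
$$N(\mathcal B,\epsilon)\doteq\max_{J\in\mathcal B}N(J,\epsilon)=\max\{N(\underline J,\epsilon),N(\overline J,\epsilon)\}.$$
Three cases are of interest.

- The ball $\mathcal B_R=[J^*-R,J^*+R]$ is an invariant box, so every initial vector belongs to one.
- If $J$ is *consistent*, meaning $J\le TJ$, then $[J,J^*]$ is an invariant box whose convergence time is that of $J$ itself. The same holds for $[J^*,J]$ when $TJ\le J$.
- With positive costs, the admissible vectors form the invariant box $\mathcal A=[0,J^*]$, and $N(\mathcal A,\epsilon)=N(0,\epsilon)$.

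For $0<r\le R$, the *condition number of $\mathcal B$ at scale $r$* is
$$\kappa(r)\doteq\max\left\{\frac{r}{\|TV-V\|}:V\in\mathcal B,\ \|V-J^*\|\ge r\right\}.$$
The maximum exists by compactness and uniqueness of the fixed point. The overall condition number is
$$\bar\kappa\doteq\sup_{0<r\le R}\kappa(r)=\sup_{V\in\mathcal B\setminus\{J^*\}}\frac{\|V-J^*\|}{\|TV-V\|}.$$
It is finite, as Theorem 5.1 will show. We write $\bar\kappa(\mathcal B)$ when the box needs to be named. Finally, for $0<\epsilon\le R$, put
$$L\doteq\lfloor\log_2(R/\epsilon)\rfloor+1,\qquad \Sigma(\epsilon)\doteq\sum_{j=0}^{L-1}\kappa(2^j\epsilon).$$

For a class of models $M$ with rational data, *polynomially bounded* means bounded by a polynomial in the encoding length $|M|$. As in [3], *convergence in polynomial time* means that the number of iterations is bounded by a polynomial in $|M|+|\log\epsilon|$.

## 3. Assumptions.

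We work throughout under the two standard conditions of [2].

**Assumption 3.1.** *Some stationary policy is proper.*

**Assumption 3.2.** *Every improper stationary policy has cost $+\infty$ from some state.*

The second condition is automatic when costs are positive, so every model treated in [3] is covered. We allow self-loops, and we assume positive costs only where this is stated.

## 4. Convergence time of value iteration.

In the first two theorems, $\mathcal B$ is any invariant box of radius $R$, and $0<\epsilon\le R$. We begin with the upper bound.

**Theorem 4.1.** *For every $J\in\mathcal B$ and $n\ge0$,*
$$\|T^nJ-J^*\|\le\frac{\bar\kappa}{n+1}\,\|J-J^*\|.\tag{1}$$
*Moreover,*
$$N(\mathcal B,\epsilon)\le\min\big\{2\Sigma(\epsilon),\ e\bar\kappa\lceil\ln(R/\epsilon)\rceil\big\}.\tag{2}$$

The same condition numbers give lower bounds on each individual model.

**Theorem 4.2.** *Let $N=N(\mathcal B,\epsilon/2)$.*

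(a) *For every $r\in[\epsilon,R]$ we have $\kappa(r)\le2N$. In particular, $\Sigma(\epsilon)\le2LN$.*

(b) *We have $\Sigma(\epsilon)\le8d\big(\lceil\log_2(4d)\rceil N+L\big)$.*

(c) *If costs are positive, then $\bar\kappa(\mathcal A)\le2N(0,\underline g/2)$.*

**Remarks.** Apart from the halving of $\epsilon$, part (a) says that the bound $2\Sigma(\epsilon)$ never exceeds the true time by more than a factor $4L$. Part (b) says that the whole sum is needed. For a fixed number of states, it gives the convergence time up to constant factors and an additive $O(L)$, whatever the costs and probabilities. For a consistent vector, these statements concern the run from that very vector.

For admissible vectors we obtain stronger forms of Corollaries 4.1 and 4.2 of [3].

**Corollary 4.1.** *Let costs be positive, $J$ admissible, and $0<\epsilon\le\|J^*\|$. Then*
$$N(J,\epsilon)\le e\,\bar\kappa(\mathcal A)\lceil\ln(\|J^*\|/\epsilon)\rceil,\qquad\text{and}\qquad\bar\kappa(\mathcal A)\le\|J^*\|/\underline g.$$

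*Proof.* The first inequality is (2). The second is an error bound of the kind given in [5, 6], and we include a proof. Let $V\in\mathcal A$ and $\lambda=\|TV-V\|$. If $\lambda\ge\underline g$, then $\|V-J^*\|\le\|J^*\|\le\lambda\|J^*\|/\underline g$. Otherwise put $c=\underline g/(\underline g-\lambda)\ge1$. Then
$$T(cV)\le c\,TV-(c-1)\underline g\le cV+c\lambda-(c-1)\underline g=cV.$$
Iterating $T$ gives $J^*\le cV$, that is, $J^*-V\le(\lambda/\underline g)J^*$. □

**Corollary 4.2.** *On a class of rational models with positive costs, value iteration converges in polynomial time from all admissible vectors if and only if $\bar\kappa(\mathcal A)$ is polynomially bounded.*

*Proof.* The vector $J^*$ solves a nonsingular rational linear system determined by $\mu^*$, so $\log\|J^*\|$ is polynomially bounded. Sufficiency now follows from Corollary 4.1. Necessity follows from Theorem 4.2(c), since $|\log\underline g|=O(|M|)$. □

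The last theorem of this section settles the case of arbitrary initial vectors in the parameters of [3].

**Theorem 4.3.** *Let costs be positive, let $H\ge\|J^*\|/\underline g$ be an integer, and define $\Phi(y)=y-\min\{\underline g,y/H\}$ for $y\ge0$. If $\|J-J^*\|\le R$, then*
$$\|T^{H-1+n}J-J^*\|\le\Phi^n(R)\qquad\text{for all }n\ge0.\tag{3}$$
*Consequently, for $0<\epsilon\le\min\{R,H\underline g\}$,*
$$N(J,\epsilon)\le\max\{R/\underline g,\,H\}+H\ln\frac{\min\{R,H\underline g\}}{\epsilon}.\tag{4}$$
*For each $H$ and $\underline g$ there is a model with $\|J^*\|=H\underline g$ in which $J=J^*-R$ gives equality in (3) for all $R$ and $n$.*

In the worst case, then, the error stays constant for $H-1$ iterations. It next falls by $\underline g$ per iteration until it is at most $H\underline g$, and from there it decays geometrically. Because of the middle phase, a polynomial bound on $\|J^*\|/\underline g$ does not give a time polynomial in the encoding length of an arbitrary initial vector.

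### 4.1. Proofs.

It is convenient to measure vectors from $J^*$, treating the two directions separately. Define the *gaps*
$$\Delta(s,u)\doteq g(s,u)+P_uJ^*(s)-J^*(s)\ge0$$
and the operators $F_-x=J^*-T(J^*-x)$ and $F_+x=T(J^*+x)-J^*$. Explicitly,
$$F_-x(s)=\max_u\{P_ux(s)-\Delta(s,u)\},\qquad F_+x(s)=\min_u\{P_ux(s)+\Delta(s,u)\}.\tag{5}$$
The controls of $\mu^*$ have zero gap, so $F_+x\le F_-x$ for every $x$. Hence
$$|T^nJ-J^*|\le F_-^nR\quad\text{for }J\in\mathcal B_R,\quad\text{with equality for }J=J^*-R.\tag{6}$$

A *side* of $\mathcal B$ is one of the two triples
$$(\sigma,F,b)=(-1,\,F_-,\,J^*-\underline J),\qquad(\sigma,F,b)=(+1,\,F_+,\,\overline J-J^*).$$
On either side, $F$ satisfies (P1) and (P2), $F0=0$, and $0\le Fb\le b$. If $V\in\mathcal B$ and $x=\sigma(V-J^*)$, then $x\le b$ and $Fx=\sigma(TV-J^*)$.

The Bellman residual of the $n$th iterate need not be of order $R/n$. The first lemma finds another vector in the box that does have such a residual and whose error is at least as large.

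**Lemma 4.1.** *For every $J\in\mathcal B$ and $n\ge0$ there is $V\in\mathcal B$ with*
$$\|TV-V\|\le\frac{\|J-J^*\|}{n+1}\qquad\text{and}\qquad\|V-J^*\|\ge\|T^nJ-J^*\|.$$

*Proof.* Put $x_k=\sigma(T^kJ-J^*)$, choosing the side so that the largest coordinate of $x_n$ equals $\|T^nJ-J^*\|$. Let $\lambda=\|x_0\|/(n+1)$.

The map $x\mapsto\min\{b,Fx+\lambda\}$ is continuous and monotone, and it sends $[0,b]$ into itself. Its iterates from zero therefore increase to a solution $w\in[0,b]$ of the obstacle equation
$$w=\min\{b,\,Fw+\lambda\}.$$
Since $Fw\le Fb\le b$, we have $Fw\le w\le Fw+\lambda$. Thus $V=J^*+\sigma w$ belongs to $\mathcal B$ and has Bellman residual at most $\lambda$.

We claim that $x_k\le w+(n-k)\lambda$ for $0\le k\le n$. For $k=0$, the inequality $w\ge\min\{b,\lambda\}$ gives
$$w+n\lambda\ge\min\{b,(n+1)\lambda\}\ge x_0.$$
Suppose the claim holds for some $k<n$. Using $x_{k+1}=Fx_k$ and $x_{k+1}\le b$, we get
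$$x_{k+1}\le\min\{b,\,Fw+(n-k)\lambda\}\le\min\{b,\,Fw+\lambda\}+(n-k-1)\lambda,$$
which is the claim for $k+1$. Therefore $x_n\le w$, and $\|V-J^*\|=\|w\|\ge\|T^nJ-J^*\|$. □

Conversely, a vector with a small residual slows down the iterates that start at a corner of the box. The second lemma also locates the iterations in which this happens, so that the delays at different scales can be added.

**Lemma 4.2.** *Fix a side and put $b_k=F^kb$. Let $r,\lambda>0$, and suppose that*
$$x\le b,\qquad\max_sx(s)\ge r,\qquad x\le Fx+\lambda.$$
*If $\|b_N\|\le r/2$, then $N\ge r/(2\lambda)$. Moreover, at least $r/(4\lambda)$ pairs $(k,s)$ with $0\le k<N$ satisfy*
$$b_{k+1}(s)<r<4d\,b_k(s).\tag{7}$$

*Proof.* Let $w=x-c$, where $c=\max_sx(s)-r\ge0$. Then $w\le b$ and $\max_sw(s)=r$, and (P2) gives $w\le Fw+\lambda$. Define
$$a_k=\max\big\{0,\ \max_s\,(w(s)-b_k(s))\big\}.$$
The vectors $b_k$ are nonnegative and nonincreasing in $k$. Hence $a_k$ is nondecreasing, with $a_0=0$ and $a_N\ge r/2$. From $w\le b_k+a_k$ we obtain
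$$w\le Fw+\lambda\le b_{k+1}+a_k+\lambda.$$
So $a_{k+1}-a_k\le\lambda$, which proves $N\ge r/(2\lambda)$.

For each $k<N$ with $a_{k+1}>a_k$, choose a state $s_k$ with $a_{k+1}=w(s_k)-b_{k+1}(s_k)$. Since $a_{k+1}>0$ and $a_k\ge w(s_k)-b_k(s_k)$,
$$b_{k+1}(s_k)<r\qquad\text{and}\qquad a_{k+1}-a_k\le b_k(s_k)-b_{k+1}(s_k).$$
Call such an index *low* if $b_k(s_k)\le r/(4d)$. Once a coordinate of $b_k$ is at most $r/(4d)$, its remaining decrements sum to at most $r/(4d)$. There are $d$ coordinates, so the low indices contribute at most $r/4$ to $a_N$.

The other indices therefore contribute at least $r/4$, and each contributes at most $\lambda$. There are thus at least $r/(4\lambda)$ of them, and each gives a pair $(k,s_k)$ satisfying (7). □

*Proof of Theorem 4.1.* Inequality (1) follows from Lemma 4.1 and the definition of $\bar\kappa$. By (1), every block of $\lfloor e\bar\kappa\rfloor$ iterations divides the error by at least $e$. This gives the second bound in (2).

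For the first bound, let $0<r\le R$ and $n=\lfloor2\kappa(r)\rfloor$, and let $J\in\mathcal B$ have error at most $2r$. If $T^nJ$ had error at least $r$, Lemma 4.1 would give $V\in\mathcal B$ with error at least $r$ and Bellman residual at most $2r/(n+1)$. Then $\kappa(r)\ge(n+1)/2>\kappa(r)$, which is impossible. So at most $2\kappa(r)$ iterations reduce the error from $2r$ to $r$. Since $R<2^L\epsilon$, it remains to apply this with $r=2^j\epsilon$ for $j=L-1,\dots,0$. □

*Proof of Theorem 4.2.* Let $r\in[\epsilon,R]$. Take $V$ attaining $\kappa(r)$, so that $\lambda\doteq\|TV-V\|=r/\kappa(r)$. On one of the two sides, $x=\sigma(V-J^*)$ has a coordinate at least $r$. On that side $\|b_N\|\le\epsilon/2\le r/2$, and Lemma 4.2 applies. Its first conclusion is (a).

For (b), the second conclusion provides at least $\kappa(r)/4$ pairs satisfying (7) at each scale $r=2^j\epsilon$, $0\le j<L$. Fix a side and a state $s$, and count the pairs $(j,k)$ with $k<N$ for which (7) holds.

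- If $2^j\epsilon\le b_k(s)$, then coordinate $s$ crosses the level $2^j\epsilon$ at step $k$. This happens for at most one $k$ for each $j$, giving at most $L$ pairs.
- Otherwise $b_k(s)<2^j\epsilon<4d\,b_k(s)$. This holds for at most $\lceil\log_2(4d)\rceil$ values of $j$ for each $k$.

Summing over both sides and all $d$ states yields $\Sigma(\epsilon)/4\le2d\big(L+\lceil\log_2(4d)\rceil N\big)$.

For (c), take $V\in\mathcal A\setminus\{J^*\}$ and put $x=J^*-V$, $\lambda=\|TV-V\|$, and $c=\max\{1,\underline g/\|x\|\}$. Since $J^*\ge\underline g$, we have $cx\le J^*$. Gaps are nonnegative, so (5) gives $cF_-x\le F_-(cx)$, and hence $cx\le F_-(cx)+c\lambda$. Apply Lemma 4.2 to $cx$ with $b=J^*$ and $r=c\|x\|\ge\underline g$. It gives $N(0,\underline g/2)\ge\|x\|/(2\lambda)$. Taking the supremum over $V$ proves (c). □

*Proof of Theorem 4.3.* Rescale so that $\underline g=1$, and hence $1\le J^*\le H$. Write $F=F_-$. By (6), it suffices to bound the iterates of $F$ from the constant vector $R$.

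We start from the comparison with multiples of $J^*$ used in [7]. For $0\le\theta\le1$,
$$\theta P_uJ^*(s)-\Delta(s,u)=\theta\big(J^*(s)-g(s,u)\big)-(1-\theta)\Delta(s,u)\le\theta J^*(s)-\theta.$$
Together with (P2), this gives
$$F(\theta J^*+c)\le\theta J^*+c-\theta\qquad(c\ge0).\tag{8}$$
Put $\theta(y)=\min\{1,y/H\}$, so that $\Phi(y)=y-\theta(y)$, and define
$$W(y)\doteq\theta(y)J^*+\max\{y-H,0\}=y-\theta(y)(H-J^*)\le y.$$
Since $J^*\ge1$, we have $R\le W(R)+(H-1)\theta(R)$. Applying (8) $H-1$ times gives $F^{H-1}R\le W(R)$. Since $\theta(\cdot)$ is nondecreasing, (8) also gives
$$FW(y)\le W(y)-\theta(y)=\Phi(y)-\theta(y)(H-J^*)\le W(\Phi(y)).$$
By induction, $F^{H-1+n}R\le W(\Phi^n(R))\le\Phi^n(R)$, which is (3).

To count iterations, let $\Psi(y)=\int_\epsilon^ydz/\theta(z)$. A step from $y$ to $\Phi(y)\ge\epsilon$ lowers $\Psi$ by at least one. Thus $N(J,\epsilon)\le H-1+\lceil\Psi(R)\rceil$. Inequality (4) follows because
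$$\Psi(R)=\max\{R-H,0\}+H\ln(\min\{R,H\}/\epsilon).$$

For equality in (3), take states $1,\dots,H$, target $0$, and unit costs. Each state $i$ has a control that moves to $i-1$. State $H$ has two further controls. One stays at $H$. The other moves to the target with probability $1/H$ and otherwise stays at $H$.

Then $J^*(i)=i$, and the three controls at $H$ have gaps $0$, $1$, and $0$. Let $b_n=F^nR$. For $i<H$, the value $b_n(i)$ is $R$ when $n<i$ and zero afterwards. At the last state,
$$b_{n+1}(H)=\max\{b_n(H-1),\ \Phi(b_n(H))\}.$$
Hence $b_{H-1+n}(H)=\Phi^n(R)$ for all $n\ge0$. □

### 4.2. Examples.

All three examples have positive costs and use the box $\mathcal A$.

**Example 4.1 (separation from earlier bounds).** Let $0<\delta\le1$. State 1 moves to state 2 at cost $\delta$. State 2 has two controls of cost one. The first moves to state 1, and the second moves to state 1 or to $t$ with equal probabilities. This model has an improper policy, and $J^*=(2+2\delta,\,2+\delta)$, so $\|J^*\|/\underline g>2/\delta$.

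Let $V\in\mathcal A$ have Bellman residual $\lambda$, and put $x=J^*-V$. Since $x(1)\le2+2\delta$, formula (5) gives
$$x(1)\le x(2)+\lambda,\qquad x(2)\le\max\{x(1)-1-\delta,\ x(1)/2\}+\lambda=x(1)/2+\lambda.$$
Thus $\bar\kappa\le4$. For $\delta=2^{-m}$, the bounds in terms of $\|J^*\|/\underline g$ are exponential in $m$, whereas Corollary 4.1 gives at most $4e\lceil\ln(4/\epsilon)\rceil$ iterations.

**Example 4.2 (the constant $e$ is optimal).** Fix $m\ge1$ and $0<\epsilon<1$, and take states $1,\dots,d$ with $d>m\ln(1/\epsilon)$. State $i$ can move to $t$ at cost $r_i=e^{-(i-1)/m}$. If $i\ge2$, it can also move to $i-1$ at cost $\delta>0$. Then $J^*(i)=r_i$ and $R=1$.

Let $V\in\mathcal A$ have Bellman residual $\lambda$. We have $V(1)\ge r_1-\lambda$ and $V(i)\ge\min\{r_i,V(i-1)\}-\lambda$ for $i\ge2$. So for each $i$ there is $l\ge0$ with $V(i)\ge r_ie^{l/m}-(l+1)\lambda$. As $V(i)\ge0$,
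$$V(i)\ge e^{-l/m}V(i)\ge r_i-(l+1)e^{-l/m}\lambda\ge r_i-me^{-1+1/m}\lambda.$$
Therefore $\bar\kappa\le me^{-1+1/m}$.

On the other hand, $(T^n0)(n+1)\le n\delta$ for $n<d$, so the error after $n$ iterations is at least $e^{-n/m}-n\delta$. For sufficiently small $\delta$,
$$N(0,\epsilon)\ge m\ln(1/\epsilon)\ge e^{1-1/m}\,\bar\kappa\ln(R/\epsilon).$$
Letting $m$ grow shows that $e$ cannot be replaced by a smaller constant in (2), even for deterministic models.

**Example 4.3 (the factors in Theorem 4.2).** Fix an integer $m\ge1$. Each state $i=1,\dots,d$ can move to $t$ at cost $2^i$ or stay in place at cost $2^i/m$. Then $T^m0=J^*$. Setting the $i$th coordinate of $J^*$ to zero shows that $\kappa(2^i)\ge m$. For $\epsilon=2$ we get $L=d$ and $\Sigma(\epsilon)\ge dm$. Since $m$ is arbitrary, a factor of order $L$ is needed in part (a), and a factor of order at least $d$ is needed in part (b).

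## 5. Bounds in terms of near-optimal policies.

The condition numbers can be bounded by asking how long a nearly optimal policy can avoid the target. Call a policy *$r$-optimal at $s$* if, started from $s$, it has $E[\tau]<\infty$ and cost at most $J^*(s)+r$. Define two quantities:

- $D(r)$ is the supremum of $E[\tau]$ over all states $s$ and all policies that are $r$-optimal at $s$.
- $Q(R,\epsilon)$ is the least $n$ such that $\Pr(\tau>n)\le\epsilon/R$ for all states $s$ and all policies that are $\epsilon$-optimal at $s$.

With positive costs, $D(r)\le(\|J^*\|+r)/\underline g$. The following theorem needs no sign condition.

**Theorem 5.1.** (a) *In every invariant box, $\kappa(r)\le D(r)$.*

(b) *For $0<\epsilon\le R/2$,*
$$\tfrac14D(R)\le N(\mathcal B_R,\epsilon)\le eD(R)\lceil\ln(R/\epsilon)\rceil.$$

(c) *For $0<\epsilon\le R/2$,*
$$\tfrac13Q(R,\epsilon)\le N(\mathcal B_R,\epsilon)\le Q(R,\epsilon).$$

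*Proof.* Write $F=F_-$, and set the gaps at $t$ to zero. For a policy started at $s$, let $\rho_n=E\sum_{k<n}\Delta(X_k,U_k)$. If $E[\tau]<\infty$, telescoping gives $J_\pi(s)-J^*(s)=\lim_n\rho_n$. Finite-horizon dynamic programming applied to (5) gives, for every scalar $y$,
$$(F^ny)(s)=\max_\pi\{y\Pr(\tau>n)-\rho_n\}.\tag{9}$$

We also use the following *mixture* with weight $\alpha\in[0,1]$. With probability $\alpha$, follow a given policy for $n$ steps and then switch to $\mu^*$. Otherwise follow $\mu^*$ from the start. The mixture is $\alpha\rho_n$-optimal at $s$.

(a) Let $V$ have error at least $r$ and Bellman residual $\lambda$, and put $x=|V-J^*|$. Monotonicity and $F_+\le F$ give $x\le Fx+\lambda$. Let $\mu$ attain the maximum in $Fx$, and start $\mu$ at a state where $x$ is largest. With $m_n=E[\min\{\tau,n\}]$, iterating the inequality along $\mu$ gives $\|x\|\le\|x\|\Pr(\tau>n)-\rho_n+\lambda m_n$. Hence
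$$\rho_n+r\Pr(\tau\le n)\le\lambda m_n.\tag{10}$$

If $\rho_n>r$ for some $n$, the mixture with weight $r/\rho_n$ shows that $D(r)\ge rm_n/\rho_n\ge r/\lambda$. Otherwise, the mixtures with weight one show that $m_n\le D(r)$ for all $n$. We may assume $D(r)<\infty$, and then $\tau<\infty$ almost surely. Letting $n\to\infty$ in (10) again gives $D(r)\ge r/\lambda$.

(b) Put $n=N(\mathcal B_R,\epsilon)\ge1$, so that $F^nR\le R/2$ by (6). Take a policy that is $R$-optimal at $s$. Applying (9) conditionally on the history at time $jn$ yields
$$R\Pr(\tau>(j+1)n)-(\rho_{(j+1)n}-\rho_{jn})\le\tfrac R2\Pr(\tau>jn).$$
The sum $Z=\sum_{j\ge0}\Pr(\tau>jn)$ is finite because $E[\tau]$ is. Summing over $j$ gives $R(Z-1)-R\le RZ/2$, so $Z\le4$ and $E[\tau]\le nZ\le4n$. This is the lower bound. Since $D$ is nondecreasing, (a) now gives $\bar\kappa\le D(R)<\infty$ for every invariant box of radius $R$. The upper bound follows from (2).

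(c) Suppose $n<N(\mathcal B_R,\epsilon)$. By (6) and (9), some state and policy satisfy $R\Pr(\tau>n)>\epsilon+\rho_n$. The mixture with weight $\alpha=\epsilon/\max\{\epsilon,\rho_n\}$ is $\epsilon$-optimal. Its probability of $\{\tau>n\}$ exceeds $\alpha(\epsilon+\rho_n)/R\ge\epsilon/R$. Thus $n<Q(R,\epsilon)$, which proves the upper bound.

Now let $n=N(\mathcal B_R,\epsilon)$. By (P2), $F^n(R+c)\le\epsilon+c$ for $c\ge0$. Successively,
$$F^n(2R)\le R+\epsilon,\qquad F^{2n}(2R)\le2\epsilon\le R,\qquad F^{3n}(2R)\le\epsilon.$$
By (9), every $\epsilon$-optimal policy satisfies $2R\Pr(\tau>3n)\le\epsilon+\rho_{3n}\le2\epsilon$. Hence $Q(R,\epsilon)\le3n$. □

## 6. Summary and conclusions.

The convergence time of value iteration over an invariant box is bounded from above and below by the condition numbers of that box. For admissible vectors, this replaces the sufficient condition of [3] for polynomial-time convergence by a necessary and sufficient one. For arbitrary vectors, Theorem 4.3 gives the exact worst case under positive costs, and Theorem 5.1(c) gives the worst time over a ball within a factor of three on every model.

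The proofs of Theorem 4.1 and of Theorem 4.2(a) and (b) use only (P1), (P2), and uniqueness of the fixed point within the box. These results therefore hold for any operator on $\mathbb R^d$ with those properties, although $\bar\kappa$ may then be infinite. This covers Shapley operators of stochastic games that have a unique fixed point. It also covers nonnegative-cost problems with zero-cost cycles, started from zero, whenever the least nonnegative fixed point is finite.

Two questions remain. We do not know whether the factor $\log d$ in Theorem 4.2(b) is necessary. Also, when neither $J\le TJ$ nor $TJ\le J$ holds, our upper bounds apply to $J$ but our lower bounds apply only to a box containing it. A matching lower bound for each such vector would have to account for cancellation and periodicity.
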